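# Which Clustering Methods Can Be Made Perturbation Robust?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissimilarities are rarely known exactly, and Ackerman and Moore showed that arbitrarily small errors can upset every standard clustering method. Their argument rests on a near-tie. It therefore treats all methods alike, and leaves open whether a more careful implementation would remove the problem.

We let an implementation randomize and make its decisions approximately, and ask how much relative error the best implementation tolerates on $n$ points. The answer separates the methods. Single linkage tolerates a constant error, and $k$-means, $k$-medoids and min-sum tolerate $\Omega(1/\log^2 n)$. For average linkage, complete linkage and a broad class containing them, the threshold is $n^{-1/2}$ up to logarithmic factors. Beyond it, every implementation can be forced to return clusterings almost as different as two random bisections.

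We also show that, unless NP = coNP, no efficiently verifiable cluster structure characterizes the data on which these linkage methods are robust.

## 1 Introduction

Clustering is routinely applied to dissimilarities that come from imprecise measurements or rough heuristics. A user who knows this would like to choose a method whose output does not depend on the errors.

Ackerman and Moore [1] proposed to classify clustering algorithms by their degree of robustness to perturbation. They found that no deterministic clustering function obeying two elementary axioms is robust on all data. Every popular method fails on the same three-point example, so robustness appeared to give no basis for choosing among them.

However, that example is a near-tie, and a user with imprecise data does not care how near-ties are resolved. Any clustering of almost optimal cost will do, as will any run of a linkage algorithm that always merges an almost closest pair. Scalable implementations already take this freedom. Together with randomization it disposes of the three-point example, since the probability of each answer can vary gradually. The question is then whether a method *can be made* robust.

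Our main result is that average and complete linkage cannot. For a fixed tolerance, every implementation, however it uses randomness and however long it runs, changes its output drastically under some perturbation of relative size $O(\sqrt{\log n/n})$. The cause is amplification. These methods can spread each of many local decisions over the whole data set, and no implementation can keep all of those decisions stable at once. We give an implementation that matches the bound up to logarithmic factors.

The other four methods studied in [1] can be repaired. For metric data, a fixed number of clusters and a small fixed tolerance, we obtain the following classification.

| Method | Relative error tolerated by the best implementation |
|---|---|
| Single linkage | $\Omega(1)$ |
| $k$-means, $k$-medoids, min-sum | $\Omega(1/\log^2 n)$ |
| Average, complete and all other strict mean linkages | between $\Omega(1/(\sqrt n\log n))$ and $O(\sqrt{\log n/n})$ |
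| Ward's method, for $k=2$ | $O(n^{-1+\gamma})$, where $\gamma\to0$ as the tolerance shrinks |

For average and complete linkage, the impossibility persists in Euclidean space of dimension $O(\log n)$.

Ackerman and Moore also asked on which data a given algorithm is robust, and showed that well-separated clusters suffice for linkage methods. For average and complete linkage, we show that no sufficient condition of this verifiable kind can also be necessary, unless NP = coNP.

### 1.1 Previous work

The contrast between single linkage and its competitors goes back to the continuity requirement of Jardine and Sibson [2]. Carlsson and Mémoli [3] proved that the single-linkage dendrogram is stable, while those of average and complete linkage are not. These results concern the exact algorithms and do not exclude a stable approximation.

Measuring the stability of a randomized algorithm by a coupling follows Kumabe and Yoshida [4]. Ahmadian et al. [5] designed perturbation-resilient approximation algorithms for center-based objectives. Li et al. [6] studied hierarchical clustering under deletion of a random point, and proved lower bounds for particular algorithms. Our lower bounds apply to all approximate implementations of a method.

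The notion of approximate linkage that we use is standard [7, 8]. Dhulipala et al. [8] simulated circuits by exact average linkage on similarity graphs to prove P-completeness. Tseng et al. [9] gave conditional running-time lower bounds for approximate linkage on dynamic graphs. Bateni et al. [10] proved parallel hardness of centroid linkage at tolerance $1+n^{-7}$, and Sharma [11] encoded truth assignments as merge choices to show that tuning a linkage is NP-hard. The simulation here works on metric data, survives a constant tolerance, has constant overhead per gate, and controls the final cluster of almost every point.

Two further ideas are borrowed. The correlation test in Theorem 1 is of the kind used for fingerprinting codes [12], and its square-root threshold is familiar from randomized rounding of the cube [13]. Lemma 3 is a Hellinger-distance analogue of the worst-case soft-max of Epasto et al. [14].

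## 2 Definitions and notation

A *data set* $(X,d)$ consists of $n$ points and a symmetric *dissimilarity* $d$ that is zero exactly on the diagonal. A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters. The *Hamming distance* $\Delta(C,C')$ is the fraction of pairs of points that share a cluster in exactly one of $C$ and $C'$. Relabeling a fraction $p$ of the points moves a clustering by at most $2p$. Two independent random bisections are at distance about $1/2$.

A *randomized clustering function* $\mathcal G$ assigns to each data set a random $k$-clustering $\mathcal G(d)$. For random clusterings, $\Delta$ denotes the least expected Hamming distance over all couplings. Lower bounds on $\Delta$ thus apply even when two executions share their random seed.

**Definition 1 (Perturbation robustness).** A dissimilarity $d'$ is an *$\alpha$-perturbation* of $d$ if $d/\alpha\le d'\le\alpha d$. The function $\mathcal G$ is *$(\alpha,\delta)$-robust* on a class of data sets if $\Delta(\mathcal G(d),\mathcal G(d'))<\delta$ for all such $d,d'$ in the class.

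A linkage-based method starts from singletons and merges two clusters at a time, guided by a between-cluster value $\ell$.

**Definition 2 (Mean linkage).** A *mean linkage* is given by $\ell(\{x\},\{y\})=d(x,y)$ and the update rule
$$\ell(A\cup B,C)=\Phi_{|A|,|B|}\big(\ell(A,C),\ell(B,C)\big).$$
Each $\Phi_{p,q}$ is nondecreasing and homogeneous of degree one, with $\Phi_{p,q}(1,1)=1$ and $\Phi_{p,q}(s,t)=\Phi_{q,p}(t,s)$. The linkage is *strict* if $\Phi_{p,q}(s,t)>\min(s,t)$ whenever $s\ne t$.

Single, average and complete linkage use $\min(s,t)$, $(ps+qt)/(p+q)$ and $\max(s,t)$. Other examples are weighted average linkage, the power means, and the rules $(1-\lambda)\min+\lambda\max$. All of these are strict except single linkage.

The min-sum cost of a clustering is $\sum_i\sum_{x,y\in C_i}d(x,y)$. Its $k$-means cost, in pairwise form, is $\sum_i|C_i|^{-1}\sum_{x,y\in C_i}d(x,y)^2$. Its $k$-medoids cost is $\sum_i\min_{a\in C_i}\sum_{x\in C_i}d(x,a)$.

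**Definition 3 (Implementation).** A *$c$-run* of a linkage is a sequence of merges, stopped at $k$ clusters, in which each merged pair has value at most $c$ times the current minimum. It is *exact* if $c=1$. A *$c$-implementation* of the linkage is a randomized clustering function that always returns the result of some $c$-run. A $c$-implementation of a cost-based method always returns a clustering whose cost is at most $c$ times the optimum.

Two facts about mean linkages follow from monotonicity and homogeneity.

- **(F1)** $\ell(A\cup B,C)$ lies between $\ell(A,C)$ and $\ell(B,C)$. Hence $\ell(A,B)$ lies between the least and greatest dissimilarities from $A$ to $B$.
- **(F2)** Along a fixed sequence of merges, an $\alpha$-perturbation changes every value by a factor of at most $\alpha$. Hence a $c$-run on the perturbed data is a $c\alpha^2$-run on the original data.

By (F2), implementations include every scheme that slightly rounds or jitters the data and then runs the exact algorithm.

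## 3 Robustness as a property of a method

We first show that strict linkages have no robust implementation and that our bound is nearly tight. We then turn to the methods that can be repaired.

### 3.1 Impossibility theorem for linkage-based methods

The proof makes the linkage compute an error-correcting code, so that any change in its early decisions moves about half of the data.

A *network* is a Boolean circuit whose nodes are arranged in layers, with the inputs in layer $0$ and the outputs in the last layer. A gate of layer $t$ reads nodes of layer $t-1$ and produces nodes of layer $t$. Each node is read at most once. The gates are NOT, NOR and SPLIT, where SPLIT reads $x$ and produces both $x$ and $\neg x$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Fix a strict mean linkage, $k\ge2$ and $r_0\ge 1$. There is a rational $R>1$ with the following property. Let a network with $S$ nodes compute $f:\{0,1\}^m\to\{0,1\}^N$, let $1\le r\le r_0$, and let $n\ge rN+5S+k$. Then one can construct an $n$-point set with disjoint subsets $O_1,\dots,O_N$ of size $r$, $k$-clusterings $C(b)$ for $b\in\{0,1\}^m$, and metrics $d_z$ for $z\in[-1,1]^m$, such that:*

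1. *$d_{z'}$ is an $R^{\|z-z'\|_\infty}$-perturbation of $d_z$.*
2. *In $C(b)$, the set $O_j$ lies in the first cluster if $f_j(b)=1$ and in the second otherwise. All other points are placed independently of $b$, and the last $k-2$ clusters are singletons.*
3. *For $c<R$, every $c$-run on $d_z$ returns $C(b)$ for some $b$ with $b_i=0$ whenever $z_i=-1$ and $b_i=1$ whenever $z_i=1$. In an exact run, $b_i=0$ whenever $z_i<0$ and $b_i=1$ whenever $z_i>0$.*

*For average and complete linkage, every $R>1$ works if the $d_z$ need not be metrics.*

**Lemma 2.** *For every $\gamma>0$ there is a $K_0$ such that, for all $m\ge2$, some network has $m$ inputs, $N\ge m\log_2m$ outputs and at most $K_0m\log_2m$ nodes, and maps distinct inputs to strings that differ in between $(\frac12-\gamma)N$ and $(\frac12+\gamma)N$ positions.*

**Theorem 1.** *Fix a strict mean linkage, $k\ge2$ and $\delta<1/2$. There are constants $c>1$ and $K$ such that, for all large $n$, no $c$-implementation is $\big(1+K\sqrt{\log n/n},\,\delta\big)$-robust on $n$-point metric data.*

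*For average and complete linkage on arbitrary dissimilarities, this holds for every $c>1$, with $K$ depending on $c$.*

*Proof.* Let $\gamma>0$ be small in terms of $\delta$. Take the network of Lemma 2 with $m=\lfloor\gamma n/(6K_0\log_2n)\rfloor$, so that $N\le S\le\gamma n/6$. Put $r=\lfloor(1-\gamma)n/N\rfloor$. Then $r$ is bounded in terms of $\gamma$, and $rN\ge(1-2\gamma)n$. Apply Lemma 1 and take $1<c<R$. For the second statement, choose $R>c$ instead.

If $b\ne b'$, then $C(b')$ arises from $C(b)$ by moving $p$ points between the first two clusters, where $|p/n-\frac12|\le2\gamma$. Exactly $p(n-k+2-p)$ pairs change status, so
$$\Delta(C(b),C(b'))\ge\tfrac12-8\gamma^2-o(1).\tag{1}$$

Let $\mathcal G$ be a $c$-implementation and write $\mathcal G(d_z)=C(B_z)$, where $B_z$ is a random string. We find nearby $z,z'$ for which $B_z$ and $B_{z'}$ almost never coincide.

Let $L=\lfloor\gamma\sqrt m\rfloor$ and $Z=\{-1,-1+2/L,\dots,1\}$. Choose $z$ uniformly from $Z^m$. To obtain $z'$, let each coordinate independently take a step of $\pm2/L$ with a random sign, staying in place if the step would leave $Z$. The pairs $(z,z')$ and $(z',z)$ have the same distribution. Define
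$$W(b)=\sum_{i=1}^m\tfrac L2(z'_i-z_i)(2b_i-1).$$

Draw $B_z$ independently of the steps. Given $z$ and $B_z$, the terms of $W(B_z)$ are independent and lie in $[-1,1]$. A term has mean $0$ if $|z_i|<1$. If $|z_i|=1$, part 3 of Lemma 1 gives it mean $-1/2$. The number of coordinates with $|z_i|=1$ is binomial with mean $2m/(L+1)$. Hence $W(B_z)$ has mean $-m/(L+1)$ and variance at most $2m$. By Chebyshev's inequality,
$$\Pr[W(B_z)\ge0]\le 2(L+1)^2/m\le3\gamma^2 .$$

Exchanging $z$ and $z'$ negates $W$, so also $\Pr[W(B_{z'})\le0]\le3\gamma^2$. Fix a pair $z,z'$ for which the two conditional probabilities sum to at most $6\gamma^2$. Under every coupling, $B_z\ne B_{z'}$ with probability at least $1-6\gamma^2$. By (1), $\Delta(\mathcal G(d_z),\mathcal G(d_{z'}))\ge\delta$. Finally, $d_{z'}$ is a perturbation of $d_z$ by the factor $R^{2/L}=1+O(\sqrt{\log n/n})$. ∎

Appendix D proves a Euclidean version and the stronger bound for Ward's method.

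On metric data some restriction on $c$ is necessary. Consider complete linkage with $k=2$ and $c>4$, on data of diameter $D$. Merge exactly while the minimum is below $D/c$, after which every merge is permitted. Draw $\rho$ uniformly from $[0,\frac14]$, and unite the clusters that meet the ball of radius $\rho D$ about a fixed point. Unite the rest as well. Each point's side agrees with its membership in the ball except with probability $4/c$. An $e^\varepsilon$-perturbation therefore moves the output by only $O(1/c+\varepsilon)$.

### 3.2 A matching implementation

To match Theorem 1, it suffices to choose each merge smoothly among the permitted ones.

**Lemma 3.** *Let $\eta>0$. To each vector of scores $\xi\in\mathbb R^M$ one can assign a distribution $p(\xi)$, supported on the indices $i$ with $\xi_i<\min\xi+\eta$, so that*
$$\big\|\sqrt{p(\xi)}-\sqrt{p(\xi')}\big\|_2\le4\lceil\ln M\rceil\,\|\xi-\xi'\|_\infty/\eta .$$

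*Proof.* Assume $M\ge2$. Put $q=\lceil\ln M\rceil$ and $g_i=\max(0,1-(\xi_i-\min\xi)/\eta)$. Let $\sqrt p=g^q/\|g^q\|_2$, with powers taken coordinatewise. As $\xi$ moves linearly to $\xi'$ in unit time, each $g_i$ has speed at most $v=2\|\xi-\xi'\|_\infty/\eta$. So $\sqrt p$ has speed at most $qv\|g^{q-1}\|_2/\|g^q\|_2$. Since $\max g_i=1$, Hölder's inequality gives
$$\sum g_i^{2q-2}\le M^{1/q}\Big(\sum g_i^{2q}\Big)^{1-1/q}\le e\sum g_i^{2q}.$$
The speed is thus at most $\sqrt e\,qv\le2qv$. ∎

By Cauchy–Schwarz, $\|\sqrt p-\sqrt{p'}\|_2$ also bounds the total variation distance between $p$ and $p'$.

**Theorem 2.** *For every mean linkage and $c>1$, there is a $c$-implementation $\mathcal G$ such that, whenever $d'$ is an $e^\varepsilon$-perturbation of $d$,*
$$\Delta(\mathcal G(d),\mathcal G(d'))\le4\lceil2\ln n\rceil\sqrt n\;\varepsilon/\ln c .$$

*Proof.* Choose each merge by Lemma 3, with scores $\ln\ell(A,B)$ and $\eta=\ln c$. This produces a $c$-run. Put $H=4\lceil2\ln n\rceil\varepsilon/\eta$, and assume $H\le1$, as otherwise there is nothing to prove.

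After any common history, (F2) shows that the distributions $p,p'$ of the next merge satisfy $\sum\sqrt{p_ip'_i}\ge1-H^2/2$. By induction on the number of merges, the distributions $P,P'$ of entire runs satisfy
$$\sum\sqrt{PP'}\ge(1-H^2/2)^n\ge1-nH^2/2.$$
Hence $\|\sqrt P-\sqrt{P'}\|_2\le\sqrt n\,H$, and the runs can be coupled to coincide except with this probability. ∎

### 3.3 Robustness of single linkage

The merge heights of single linkage are stable, but its $k$-clustering is not, because nearly tied merges may occur in any order. A suitable random order removes all dependence on $n$.

**Theorem 3.** *For all $c>1$, $k\ge2$ and $0<\delta<1$, single linkage has a $c$-implementation that is $(e^\varepsilon,\delta)$-robust on all data sets, with $\varepsilon=\Omega(\delta^2\ln c/k^2)$.*

*Proof.* Let $t$ be the least threshold at which the graph $\{d\le t\}$ has fewer than $k$ components. For $u\ge0$, consider the graphs $G_u^+=\{d\le te^u\}$ and $G_u^-=\{d<te^{-u}\}$. Call their components *regions* and *cells*, respectively. There are fewer than $k$ regions and at least $k$ cells.

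Draw $u$ uniformly from $[0,\frac12\ln c]$ and order $X$ at random. We select $k$ *roots*. First take the earliest point of each region, in order. Then scan $X$, taking each point whose cell has no root yet, until there are $k$ roots. Label $x$ by the least $i$ such that

> $(E_i)$ some path in $G_u^+$ joins $x$ to root $i$ and avoids the cells of the other roots.

Class $i$ consists of the cell of root $i$ together with some adjacent components of what remains of $G_u^+$ when all root cells are deleted. It is therefore a union of cells that is connected in $G^+_u$. Exact merges produce the cells, and afterwards every merge along an edge of $G_u^+$ is permitted. So the output is the result of a $c$-run.

Let $d'$ be an $e^\varepsilon$-perturbation of $d$, and use the same $u$ and order for both. As $t$ changes by a factor of at most $e^\varepsilon$, each graph $G_u^\pm(d')$ lies between $G^\pm_{u-2\varepsilon}(d)$ and $G^\pm_{u+2\varepsilon}(d)$.

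Fix the order and a point $x$, and put $s=\lceil4k/\delta\rceil$. Let $Y$ consist of $x$, the first $s$ points (all points if $n\le s$), and the earliest point of each component of $G_0^+(d)$. As $u$ grows, regions only merge and cells only split. So $[0,\infty)$ divides into at most $s+2k$ intervals on which the regions, and the partition of $Y$ into cells, are constant. On each interval the roots found by the end of the first $s$ points are constant. If these are all $k$ roots, each condition $(E_i)$ is monotone in $u$ and changes at most once.

This gives at most $(k+1)(s+2k)$ critical values of $u$, counting $0$. Suppose none is within $2\varepsilon$ of $u$. Then $d$ and $d'$ have the same regions, the same partition of $Y$, and the same roots by the end of the first $s$ points. They give $x$ the same label if the scan has finished by then, or if $x$ shares a cell with one of those $s$ points.

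In the remaining case, $x$ is alone in its cell among $s+1$ points that meet at most $k$ cells. For a uniformly random $x$, symmetry bounds the probability of this by $k/(s+1)$. Altogether,
$$\Delta(\mathcal G(d),\mathcal G(d'))\le\frac{2k}{s+1}+\frac{16(k+1)(s+2k)\,\varepsilon}{\ln c},$$
which is below $\delta$ for a suitable $\varepsilon=\Omega(\delta^2\ln c/k^2)$. ∎

### 3.4 Robustness of $k$-means, $k$-medoids and min-sum

Cost-based methods escape Theorem 1 because a near-optimal solution has a short description, which can be chosen in a single smooth step.

**Theorem 4.** *Fix $k\ge2$, $c>1$ and $\delta>0$. For all large $n$, each of $k$-means, $k$-medoids and min-sum has a $c$-implementation that is $(1+\Omega(1/\log^2n),\delta)$-robust on $n$-point metric data.*

The proof is in Appendix C. We do not claim that these implementations run in polynomial time.

## 4 Robustness as a property of a data set

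We now return to the exact algorithms and ask on which data they are robust.

For single linkage the answer is simple. Let $t_1\ge t_2\ge\cdots$ be the edge lengths of a minimum spanning tree, and let $2\le k<n$. If $t_{k-1}>\alpha^2t_k$, no $\alpha$-perturbation changes the output. If $t_{k-1}<\alpha^2t_k$, the output changes when we shrink the closest between-cluster pair and stretch all other pairs.

Strict linkages admit no such description, even an approximate one.

**Theorem 5.** *Fix a strict mean linkage, $k\ge2$ and $\delta<1/2$. There is an $\alpha>1$ for which it is NP-hard to distinguish between the following kinds of $n$-point metric data:*

1. *All exact runs on all $\alpha$-perturbations of $d$ return the same clustering.*
2. *For some metric $(1+2^{-n})$-perturbation $d'$ of $d$, the exact outputs on $d$ and $d'$ are unique and at Hamming distance at least $\delta$.*

*Proof.* We reduce from satisfiability of formulas $\varphi$ with $\varphi(0,\dots,0)=0$. Build a polynomial-size network with the two outputs $\varphi(b)$ and $0$. Apply SPLIT to all outputs repeatedly, until their number $N$ exceeds $k$ and the size of the original network. The new network has $S\le3N$ nodes. Its value $f(b)$ equals $f(0)$ if $\varphi(b)=0$, and otherwise differs from $f(0)$ in exactly half of the positions.

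Apply Lemma 1 with a large constant $r$ and $n=rN+5S+k$. Output $d=d_z$ with every $z_i=-\zeta$, where $R^\zeta=1+2^{-n-2}$. The distances given in Appendix A are then rationals computable in polynomial time. Let $\alpha=R^{1/4}$.

If $\varphi$ is unsatisfiable, every $\alpha^2$-run on $d$ returns $C(0)$, so (F2) gives case 1. If $\varphi(b)=1$, obtain $d'$ by changing the sign of each $z_i$ with $b_i=1$. The exact outputs are $C(0)$ and $C(b)$. They differ by moving $rN/2=(\frac12-O(1/r))n$ points between the first two clusters, which gives case 2. ∎

A structural condition such as "the data has $k$ well-separated clusters" can be verified in polynomial time from a witness. If any such condition held in case 1 and failed in case 2, it would certify unsatisfiability, and NP would equal coNP.

## 5 Conclusions

Once approximation and randomization are allowed, perturbation robustness does distinguish between clustering methods. The instability of single linkage and of the cost-based methods can largely be removed. The instability of average and complete linkage belongs to the methods themselves, and sets in at relative error about $n^{-1/2}$.

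These are worst-case results, and several questions remain. Theorems 1 and 2 differ by a factor of $\log^{3/2}n$, and we do not know whether Theorem 4 needs its logarithms. The tolerance in the metric lower bound is a constant close to $1$ that we have not optimized. It is also open whether average linkage has a robust implementation in every fixed dimension.

# Appendix

## A Proof of Lemma 1

**Parameters.** Let $\psi(t)=\min\{\Phi_{p,q}(1,t):p,q\le2r_0\}$, and write $\psi^i$ for its iterates. The function $\psi$ is nondecreasing, and strictness gives $1<\psi(t)\le t$ for $t>1$. We need numbers $U,T,R>1$ with
$$\psi^4(T)\ge R^{11},\qquad\psi^2(U)\ge TR^2.\tag{2}$$
Take $U=3/2$, a rational $T\in(1,\psi^2(U))$, and a rational $R$ close to $1$. For average and complete linkage $\psi$ is unbounded, so we may instead fix any $R$, then take $T$ large, and then $U$ large.

**The data.** We define a graph whose vertices are sets of points, called *sites*. There is a site for each node of the network and an auxiliary site $w$ for each SPLIT gate. Each input $x_i$ has two more sites $u_i,v_i$, and each output $a_j$ has two more sites $o_j,e_j$. The site $o_j$ is the set $O_j$. The other sites, at most $5S$ in number, are single points. Add isolated single-point sites until there are $n-k+2$ points.

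Every edge has a *time*, given in the table. For a gate of layer $t$ we put $s=3(t-1)$. If the last layer is $h$, we put $J=3h+2$.

| Part | Edges, with times in parentheses |
|---|---|
| Input $x_i$ | $u_iv_i\ (-1)$, $\ u_ix_i\ (-1+z_i)$ |
| $y=\mathrm{NOT}(x)$ | $xy\ (s+1)$ |
| $y=\mathrm{NOR}(x,x')$ | $xy\ (s+1)$, $\ x'y\ (s+2)$ |
| $(y,y')=\mathrm{SPLIT}(x)$ | $xw\ (s+1)$, $\ wy\ (s+2)$, $\ xy'\ (s+3)$, $\ wy'\ (s+3)$ |
| Output $a_j$ | $a_jo_j\ (J-1)$, $\ o_je_j\ (J)$ |

Put $\sigma=-2$ on $u_i,v_i,x_i$ and on isolated sites. For any other site $x$, let $\sigma(x)$ be the earliest time of an edge at $x$. Every edge at $x$ then has time in $[\sigma(x),\sigma(x)+5]$. Call all sites other than the $o_j$ and $e_j$ *left sites*.

Points in the same site are at distance $R^{-3}$. Points in distinct sites $x,y$ are at distance
$$d_z(x,y)=\begin{cases}R^{\mathrm{time}(xy)}&\text{if $xy$ is an edge,}\\ UR^J&\text{if one is a left site and the other is some $e_j$,}\\ TR^{\max(\sigma(x),\sigma(y))}&\text{otherwise.}\end{cases}$$
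The last $k-2$ points are at distance $UR^{J+1}$ from all others. No $c$-run with $c<R$ merges them, so we may assume $k=2$. Part 1 of the lemma is immediate.

For distinct sites, (2) gives
$$R^{\max(\sigma(x),\sigma(y))}\le d_z(x,y)\le UR^{\max(\sigma(x),\sigma(y))}.\tag{3}$$
When $U=3/2$, the dissimilarity $d_z$ is a metric. To see this, take distinct sites $x,y,y'$ with $\sigma(x)\ge\sigma(y)$. If $R^{\max(\sigma(y),\sigma(y'))}\ge\frac12R^{\sigma(x)}$, then (3) gives $d_z(x,y)\le d_z(x,y')+d_z(y',y)$. Otherwise $\sigma(y),\sigma(y')<\sigma(x)-5$. Then both are left sites not adjacent to $x$, and $d_z(x,y)=d_z(x,y')$. Triangles with two points in one site satisfy the inequality trivially.

**The intended merges.** Call two unions of sites *linked* if every site of one is adjacent to every site of the other. We describe an ideal process whose clusters are called *blocks*. It starts with each site alone.

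- In step $0$, each $u_i$ merges with either $v_i$ or $x_i$. We set $b_i=1$ in the first case and $b_i=0$ in the second, and regard both edges as belonging to step $0$.
- In step $\tau=1,\dots,J$, every two linked blocks joined by an edge of time $\tau$ merge.

By induction, a node of layer $t$ is alone after step $3t$ exactly when its value on input $b$ is $1$. This is clear for inputs, NOT and NOR. Consider a SPLIT gate. If $x$ is alone, then $\{x,w\}$ forms, is not linked to $y$, and absorbs $y'$. If $x$ is not alone, then $\{w,y\}$ forms and $y'$ stays alone. The last two steps create $\{a_j,o_j\}$ if $f_j(b)=1$, and $\{o_j,e_j\}$ otherwise.

The only triangles of the graph are the sets $\{x,w,y'\}$. So at all times a linked pair of blocks consists either of two adjacent lone sites, or of $\{x,w\}$ and a lone $y'$. It follows that:

- blocks are cliques of at most three sites;
- the merges of one step are disjoint;
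- during step $\tau$, no linked pair is joined by an edge of an earlier step.

Call a block *spent* during step $\tau$ if none of its sites has an edge of step $\tau$ or later. A spent block is linked to no block.

**Every $c$-run follows the intended merges.** Distances between sites are at least $R^{-2}$, so the run first assembles the sites. We claim that it then performs steps $0,\dots,J$ in order, for some $b$, interleaved only with merges between unions of spent blocks.

Suppose this has been so up to some moment. Let $\operatorname{rk}A\le3$ be the largest number of sites in a block contained in the cluster $A$, and let $\sigma(A)$ be the least value of $\sigma$ on $A$. We first show that any two clusters that are not linked satisfy
$$\ell(A,B)\ge\psi^{\operatorname{rk}A+\operatorname{rk}B-2}(T)\;R^{\max(\sigma(A),\sigma(B))}.\tag{4}$$
This holds for sites. Suppose $A$ has just been formed from $A_1$ and $A_2$, and note that $\sigma(A)\le\sigma(A_i)$. If both parts are unions of spent blocks, neither is linked to $B$, and (4) follows from (F1). Otherwise the merge is an intended one. Some $A_i$ is not linked to $B$, and it has smaller rank than $A$. By (3), the other part has value at least $R^{\max(\sigma(A),\sigma(B))}$ with $B$. One application of $\psi$ gives (4).

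Now let $\tau$ be the first unfinished step. An outstanding merge of this step has value at most $R^\tau$, so the run merges a pair $A,B$ with $\ell(A,B)<R^{\tau+1}$. Suppose $A$ is not a union of spent blocks. Then $A$ is a block containing a site with $\sigma\ge\tau-5$. Its other sites are adjacent to that one, so $\sigma(A)\ge\tau-10$. If $A$ and $B$ were not linked, (4) and (2) would give
$$\ell(A,B)\ge\psi^4(T)R^{\tau-10}\ge R^{\tau+1}.$$
So they are linked blocks, and by (F1) they are joined by an edge of time less than $\tau+1$. The merge therefore belongs to step $\tau$, which proves the claim.

While $u_i$ is alone, its two possible merges have values $R^{-1}$ and $R^{-1+z_i}$. This gives the constraints on $b_i$ in part 3.

**The final merges.** After step $J$, call a cluster *left* if it contains a left site, and *right* if it contains some $e_j$. Each cluster is exactly one of the two. By (F1), clusters on the same side have value at most $TR^J$.

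Clusters on opposite sides have a larger value. After step $J-1$, a cluster $B$ containing a left site either consists of left sites or equals some $\{a_i,o_i\}$. In both cases $\ell(B,e_j)\ge\psi(U)R^J$ and $\ell(B,o_j)\ge R^{J-1}$. Merges of spent blocks preserve such lower bounds. So after step $J$, opposite clusters have value at least $\psi^2(U)R^{J-1}\ge TR^{J+1}$.

While more than two clusters remain, two of them lie on the same side. Since $c<R$, the run must merge within a side, and (F1) preserves both bounds. It ends with the two sides as its clusters. Taking this clustering as $C(b)$ proves parts 2 and 3. ∎

## B Proof of Lemma 2

Spielman [15] constructed binary codes of constant rate and relative distance at least a constant $\rho>0$, whose $m$-bit messages are encoded by fan-in-two circuits of size $O(m)$ and depth $O(\log m)$. Append zeros to double the length, so that distinct codewords differ in a fraction $p\in[\rho/2,1/2]$ of the positions.

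We apply the standard parity amplification. The parity of $t$ independent random positions distinguishes two given codewords with probability $(1-(1-2p)^t)/2$. For a large constant $t$, this is within $\gamma/2$ of $1/2$. By Hoeffding's inequality and a union bound over the fewer than $4^m$ pairs, some list of $M$ such parities, with $m\le M=O(m)$, has the required distance property.

The resulting circuit can be given fan-out two while keeping size $O(m)$ and depth $O(\log m)$ [16]. Each gate is then simulated by a constant number of network layers, since NOR is universal and SPLIT copies up to negation. A value is carried to the next layer by a SPLIT whose second output is ignored. This gives $O(\log m)$ layers of $O(m)$ nodes each.

Finally, apply SPLIT to all outputs $\lceil\log_2\log_2m\rceil$ times. This adds $O(m\log m)$ nodes and preserves the fraction of positions in which two outputs differ. ∎

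## C Proof of Theorem 4

The proof combines importance sampling [17] with the linearization of dense quadratic objectives [18]. Fix $0<\eta\le1/2$ with $e^{23\eta}\le c$. Let $t=\lceil K\ln n\rceil$, with $K$ large in terms of $\eta$. A *fractional clustering* is a tuple $x=(x_1,\dots,x_k)$ of nonnegative vectors in $\mathbb R^X$ that sum to the all-ones vector. Inequalities between vectors are coordinatewise.

**Short descriptions.** Let $D$ be the matrix of squared distances for $k$-means, and of distances for min-sum. Put $Q(y)=y^\top Dy$. The cost is $\sum_i\omega(|C_i|)Q(1_{C_i})$, where $\omega(p)=1/p$ for $k$-means and $\omega(p)=1$ for min-sum.

Let $|C|>t$, write $F=D1_C$, and let $a\in X$ minimize $F$. For $v\in C$ put
$$p_v=\frac1{2|C|}+\frac{D(v,a)}{2F(a)}.$$
The triangle inequality gives $D(v,y)\le2D(v,a)+2D(a,y)$ and $|C|\,D(a,y)\le4F(y)$. Hence $D(v,y)\le16p_vF(y)$ for all $y\in X$.

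Draw $t$ independent samples from $p$, giving a sample at $v$ the weight $1/(tp_v)$. By Hoeffding's inequality and a union bound, some outcome estimates every $F(y)$ within a factor $e^\eta$. The nonzero total weights lie in $[1/t,2n]$. Rounding them to powers of $e^\eta$ gives a vector $s$ with at most $t$ nonzero entries such that
$$e^{-2\eta}D1_C\le Ds\le e^{2\eta}D1_C.\tag{5}$$

A *sketch* consists of sizes $n_1,\dots,n_k\in\{1,\dots,n\}$ and vectors $s_1,\dots,s_k$. If $n_i\le t$, then $s_i$ is the indicator of a set of $n_i$ points. Otherwise $s_i$ is any sparse vector with entries of the form above. There are $\exp(O(\log^2n))$ sketches.

For a sketch and $u\ge0$, let $P(d,u)$ be empty if $\sum_i\omega(n_i)Q(s_i)>e^u\,\mathrm{OPT}(d)$. Otherwise let it be the set of fractional clusterings satisfying
$$\textstyle\sum_vx_i(v)=n_i,\qquad Dx_i\le e^uDs_i,\qquad x_i=s_i\ \text{ if }n_i\le t .$$
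If $y,y'\ge0$ and $Dy\le\lambda Dy'$, then symmetry of $D$ gives $Q(y)\le\lambda y^\top Dy'\le\lambda^2Q(y')$. Consequently every $x\in P(d,u)$ has $\sum_i\omega(n_i)Q(x_i)\le e^{3u}\mathrm{OPT}$. By the same inequality and (5), a sketch of an optimal clustering has $P(d,4\eta)\ne\emptyset$.

For $k$-medoids, a sketch is a list of distinct centers $a_1,\dots,a_k$. The set $P(d,u)$ is defined by $x_i(a_i)=1$ and $\sum_{i,v}x_i(v)d(v,a_i)\le e^u\,\mathrm{OPT}$. It is nonempty for optimal centers.

In all cases $P(d,u)$ is compact, convex and increasing in $u$. For an $e^\varepsilon$-perturbation $d'$,
$$P(d,u)\subseteq P(d',u+4\varepsilon).\tag{6}$$
The *score* of a sketch is the infimum of those $u\ge0$ with $P(d,u)\ne\emptyset$. By (6), it changes by at most $4\varepsilon$. Sketches of infinite score have infinite score for every $d$, and we discard them.

**The implementation.** Choose a sketch by Lemma 3, so that its score is below $5\eta$. Draw $u$ uniformly from $[6\eta,7\eta]$, and let $x$ be the point of least Euclidean norm in $P(d,u)$. Assign each point $v$ independently to cluster $i$ with probability $x_i(v)$. Condition this assignment on the event $E$ that all clusters are nonempty and the cost is at most $e^{23\eta}\mathrm{OPT}$.

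For large $n$ we have $\Pr[E]\ge\eta/2$. Indeed, clusters with $n_i\le t$ are deterministic. By the Chernoff bound, all others have size at least $e^{-\eta}n_i$, except with probability $k/n$. Since $D$ has zero diagonal, $\mathbb E\,Q(1_{C_i})=Q(x_i)$. Markov's inequality therefore gives $\sum_i\omega(n_i)Q(1_{C_i})\le e^{22\eta}\mathrm{OPT}$ with probability at least $1-e^{-\eta}$. For $k$-medoids, Markov's inequality alone suffices.

**Robustness.** Marton's inequality [19] states that a product distribution on $n$ coordinates can be coupled with its conditioning on $E$ so that the expected fraction of differing coordinates is at most $\sqrt{\ln(1/\Pr[E])/(2n)}$. We may therefore ignore the conditioning at a cost of $O(n^{-1/2})$.

Let $\varepsilon\le\eta/4$. By Lemma 3, the executions on $d$ and $d'$ can be coupled to use the same sketch, except with probability $O(\varepsilon\log^2n)$. Use the same $u$ in both, and call the resulting points $x$ and $x'$.

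Let $\nu(u)=\min\{\|y\|^2/n:y\in P(d,u)\}$, a nonincreasing function with values in $[0,1]$. By (6), both $x$ and $x'$ lie in $P(d,u+4\varepsilon)$ and have squared norm at most $n\,\nu(u-4\varepsilon)$. The least-norm point $y^*$ of a convex set satisfies $\|y-y^*\|^2\le\|y\|^2-\|y^*\|^2$ for every $y$ in the set. Hence
$$\|x-x'\|^2/n\le4\big(\nu(u-4\varepsilon)-\nu(u+4\varepsilon)\big),$$
and the mean of the right side over $u$ is at most $32\varepsilon/\eta$.

Coupling the assignments point by point, the expected fraction of differing labels is $\mathbb E\|x-x'\|_1/(2n)\le\sqrt{8k\varepsilon/\eta}$. In total,
$$\Delta(\mathcal G(d),\mathcal G(d'))=O\big(\varepsilon\log^2n+\sqrt\varepsilon+n^{-1/2}\big).$$
This is below $\delta$ when $n$ is large and $\varepsilon$ is a small multiple of $1/\log^2 n$. ∎

## D Impossibility results in Euclidean space

**Theorem 6.** *For average and complete linkage and $\delta<5/18$, the first statement of Theorem 1 holds for data in Euclidean space of dimension $O(\log n)$.*

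*Proof.* We modify Appendix A. Give each of $a_j$, $o_j$ and $e_j$ exactly $r=\lfloor(1-\gamma)n/(3N)\rfloor$ points. Let $\theta$ equal $0$ on left sites, $1$ on the $o_j$ and $2$ on the $e_j$, and put $\lambda_x=T^2R^{2\sigma(x)}$. Keep the lengths of the edges, and give nonadjacent sites the squared distance
$$\Lambda(x,y)=\max(\lambda_x,\lambda_y)+\tfrac14R^{2J}(\theta_x-\theta_y)^2 .$$
Take $T$ close to $1$, and $R>1$ with $\psi^4(T)\ge R^{11}$. Below, $o(1)$ refers to $T\to1$ and is uniform in $n$.

The analysis through step $J$ is unchanged. It used only the edge lengths, the lower bound $TR^{\max(\sigma(x),\sigma(y))}$ for nonadjacent sites, and the fact that sites have at most $r_0$ points and diameter at most $R^{-3}$.

For the final merges, measure distances in units of $R^J$. Sites with equal $\theta$ are within $1+o(1)$ of each other. Sites whose $\theta$ differs by one are within $\sqrt5/2+o(1)$, and those whose $\theta$ differs by two are at least $\sqrt2$ apart. This separates same-side values from opposite-side values for complete linkage.

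For average linkage, each cluster after step $J$ either has $\theta$ constant and equal to $0$ or $2$, or has exactly half of its points at $\theta=1$. Between clusters on the same side, at most half of the pairs differ in $\theta$. Their value is thus at most $(1+\sqrt5/2)/2+o(1)<1.07$. Between opposite clusters, all distances are at least $1-o(1)$, and at least a quarter of the pairs differ by two in $\theta$. Their value is thus at least $(3+\sqrt2)/4-o(1)>1.09$.

So the run ends with the two sides, as before. The sets $O_j$ now hold about a third of the points, so the bound in (1) tends to $2\cdot\frac16\cdot\frac56=\frac5{18}$ as $\gamma\to0$.

To embed the sites, write
$$\max(\lambda_x,\lambda_y)=\tfrac12(\lambda_x+\lambda_y)+\tfrac12|\lambda_x-\lambda_y|.$$
The second term is the squared $L^2$ distance between the indicators of $[0,\lambda_x/2]$ and $[0,\lambda_y/2]$. The $\theta$ term of $\Lambda$ is a squared distance on a line. For each edge $xy$, put $g_{xy}=\frac12(\Lambda(x,y)-d_z(x,y)^2)>0$, and add a coordinate equal to $\sqrt{g_{xy}}$ at $x$ and $y$ and zero elsewhere. Give each site $x$ a private coordinate of value $(\lambda_x/2-\sum_yg_{xy})^{1/2}$.

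A site has at most four edges, and at most two of them join different values of $\theta$. Hence $\sum_yg_{xy}\le(\frac14+o(1))\lambda_x$, and the private coordinates are well defined. These coordinates realize all the prescribed distances between sites.

Only $u_i$ and $x_i$ move with $z$. Their positions depend on $z_i$ alone, with a Lipschitz constant independent of $n$, since the radicands are bounded away from zero. Spread the points of each larger site over a tiny ball, and put the last $k-2$ points far from the rest and from each other.

For $z\in Z^m$ there are only $O(nL)$ possible positions. By the Johnson–Lindenstrauss lemma [20], they embed in dimension $O(\log n)$ with any fixed distortion above $1$. By (F2), this distortion and the spreading are absorbed by taking $c$ closer to $1$. Between the two inputs $z,z'$ in the proof of Theorem 1, each moving point moves by $O(1/L)$ and is at distance $\Omega(1)$ from all others. The perturbation factor is therefore still $1+O(1/L)$. ∎

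Ward's method uses $\ell(A,B)=\frac{|A||B|}{|A|+|B|}\|\mu_A-\mu_B\|^2$, where $\mu$ denotes the centroid. It is not a mean linkage, and it fails at even smaller perturbations.

**Theorem 7.** *Let $k=2$, $c\ge1$ and $2c-1<\beta<2$, and let $n=2^q\ge4$. There are two Euclidean data sets, each a $(1+O(n^{\log_2\beta-1}))$-perturbation of the other, on which all $c$-runs of Ward's method give clusterings at Hamming distance greater than $1/2$.*

*Proof.* Place the points at the leaves of a complete binary tree. To each subtree with $2^j$ leaves, $1\le j\le q$, associate the *Haar vector of level $j$* that equals $1$ on one half of the subtree, $-1$ on the other half, and $0$ elsewhere. Let the Gram matrix $G$ of the points have these as eigenvectors, with eigenvalue $\beta^j$ at level $j$, and have eigenvalue $0$ on constants. Then
$$\ell(A,B)=w^\top Gw/\|w\|^2,\qquad w=1_A/|A|-1_B/|B|.$$

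Suppose all current clusters are subtrees, and the smallest has $2^{j-1}$ leaves. Its sibling is also a cluster, and their value is $\beta^j$. For clusters that are not siblings, $w$ is orthogonal to constants and to all levels below $j$, and has at most half of its squared norm on level $j$. Their value is thus at least $\beta^j(1+\beta)/2>c\beta^j$. So only siblings merge, and the output consists of the two halves of the tree.

For the second data set, exchange the two middle quarters of the tree. The new output is at distance $n/(2(n-1))>1/2$ from the old one. The Gram matrix changes by $(\beta^q-\beta^{q-1})(\chi'\chi'^\top-\chi\chi^\top)/n$, where $\chi,\chi'\in\{\pm1\}^n$ are the two Haar vectors of level $q$. Each squared distance is at least $2\beta$, and changes by at most $4\beta^q/n=4n^{\log_2\beta-1}$. ∎
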